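# On the Accuracy of the Cramér–von Mises Test of Extreme Value Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drees, de Haan and Li test the extreme value condition by a Cramér–von Mises distance, with weight $x^{\eta-2}$, between $k$ excesses and their maximum likelihood fit. We ask how fast the size of this test approaches its nominal value. For generalized Pareto excesses with index $\gamma>-1/2$, the error is $O(k^{-1+\epsilon})$ if $\eta\ge1/2$ and $\gamma\ge-1/4$. In all other cases the Kolmogorov distance to the limit law has the exact order $k^{-\nu/(1-\nu)}$, where $\nu=\min(\eta,1+2\gamma)$, and we compute the leading term of the error in the size. The results extend to densities that approach a generalized Pareto density at a polynomial rate, provided $k$ grows slowly enough.

*AMS Subject Classification:* primary 62G32, 62E20; secondary 62G10

*Key words:* generalized Pareto distribution, leading term, maximum likelihood, rate of convergence, tail empirical distribution function

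## 1 Introduction

Since Pickands (1975), inference on the tail of a distribution function (d.f.) $F$ has usually rested on a generalized Pareto fit to the excesses over a high threshold. As these excesses are few, the accuracy of the limit theorems used to check the fit matters.

Let $X_1,\dots,X_n$ be i.i.d. with d.f. $F$ and empirical survival function $\bar F_n$. Let $(\hat\gamma,\hat\sigma)$ be the generalized Pareto maximum likelihood estimator based on the excesses $X_{n-i+1,n}-X_{n-k,n}$, $1\le i\le k$. Drees, de Haan and Li (2002) introduced the statistic

$$T:=\int_0^1\Big[\frac nk\bar F_n\Big(X_{n-k,n}+\hat\sigma\,\frac{x^{-\hat\gamma}-1}{\hat\gamma}\Big)-x\Big]^2x^{\eta-2}\,dx,\qquad\eta>0 .$$

Under second order conditions they found the limit law of $kT$ for extreme value indices $\gamma>-1/2$. Their test rejects if $kT>Q_{1-\bar\alpha,\hat\gamma}$, where $Q_{1-\bar\alpha,\gamma}$ is the $(1-\bar\alpha)$-quantile of that law. In discussing their simulations, they point out that the size is governed by the precision of the Gaussian approximation. It is the aim of this paper to determine that precision as a function of the weight and of the index.

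We know of no rate for this test. Its finite sample behavior has been studied by simulation (see also Hüsler and Li (2006)). Related tests are due to Choulakian and Stephens (2001), and Belzile and Davison (2026) give a recent survey. If the parameters were known, $kT$ would be the squared norm of a sum of i.i.d. Hilbert space valued variables. These have a finite fourth moment if $\eta>1/2$, and then the error is $O(1/k)$ by the theory of Götze (1979) and Bentkus and Götze (1997). That theory does not cover the maximum likelihood fit. Moreover, for $\gamma<0$ the support depends on the parameters and the scores have heavy tails, although the estimator is asymptotically normal (Smith (1985), Drees, Ferreira and de Haan (2004)).

For generalized Pareto excesses, it turns out that the weight and the index enter the rate through the single number $\min(\eta,1+2\gamma)$. If this number is below $1/2$, the error is dominated by the rare samples with one exceptionally large observation. That observation either inflates the integral directly or pushes the fitted endpoint outwards. In the second case the estimator cannot be linearized.

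The idea of extracting a leading term from the extreme summands goes back to Hall (1982); see Hall and Wang (2004) for a nonlinear statistic. We write the scores in terms of hazard rates, as Efron and Johnstone (1990) do. High frequencies are controlled by integration by parts in the observations, in the spirit of Bally and Caramellino (2016).

The results are stated in Section 2, and Section 3 collects auxiliary facts. Section 4 treats samples without an exceptional observation. Section 5 treats samples with one and completes the proofs.

## 2 Main results

Throughout, $\gamma>-1/2$ and $\eta>0$ are fixed. Except in Corollary 2.1, we assume that

$$\text{the excesses are an ordered i.i.d. sample with survival function }(1+\gamma y/\sigma)^{-1/\gamma}.\tag{2.1}$$

The likelihood may have several stationary points $(\gamma',\sigma')$. We choose one that minimizes $|\gamma'-\tilde\gamma|+|\log(\sigma'/\tilde\sigma)|$, breaking ties in a scale invariant way. Here $(\tilde\gamma,\tilde\sigma)$ is Pickands' estimator, which matches the median and the upper quartile of the excesses. If there is no such point, or if $\hat\gamma\le-1/2$, we put $T:=0$ and do not reject. Let $\alpha_k$ be the rejection probability at nominal size $\bar\alpha\in(0,1)$.

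Write $\|\cdot\|$ for the norm of $\mathcal E:=L^2((0,1),x^{\eta-2}dx)$. Put $\ell(u):=(1-u^\gamma)/\gamma$, read as $-\log u$ for $\gamma=0$, and

$$b:=\big(1,\ \sqrt{1+2\gamma}\,((1+\gamma)\ell-1)\big),\qquad\Psi(u):=u\int_u^1b(v)\frac{dv}v,\qquad\psi:=\Psi'.$$

The components of $b$ are orthonormal in $L^2(0,1)$. Since $\psi\psi^T-bb^T=(\Psi\Psi^T/u)'$, so are those of $\psi$, and $\int\psi=0$. For a Brownian bridge $W^\circ$ let

$$N=(N_1,N_2):=\int\psi\,dW^\circ,\qquad Z:=W^\circ-\Psi\cdot N .$$

Then $N$ is standard normal and independent of $Z$. The process $Z$ is the limit $W+L^{(\gamma)}$ in Example 2.1 of Drees, de Haan and Li (2002). Indeed, $L^{(\gamma)}$ is linear in the Wiener integrals of $1,\psi_1,\psi_2$, and it maps each of the paths $x,\Psi_1,\Psi_2$ to its negative. So $Q_{1-\bar\alpha,\gamma}$ is a quantile of $\|Z\|^2$.

Define

$$\nu:=\min\Big(\eta,\,1+2\gamma,\,\frac12\Big),\qquad\kappa:=\frac\nu{1-\nu},\qquad\beta:=\frac2{1-\nu}.$$

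If $\nu<1/2$, then $2<\beta<4$, and we put

$$\lambda:=(\beta-1)^2\sqrt\nu\;1_{\{\nu=1+2\gamma\}},\qquad\mu:=\frac{1_{\{\nu=\eta\}}}{1-\nu},$$

$$g(y,r):=P\{\|Z-\lambda r\Psi_2\|^2+\mu r^2>y\},\qquad g_2(y):=\tfrac12\partial_r^2g(y,0).$$

For $r>0$ let $\hat r=\hat r(r,N_2)$ be the positive solution of

$$\frac1{\hat r}=\frac1r+\frac\lambda{\beta-1}(N_2+\lambda\hat r).\tag{2.2}$$

The leading term is

$$\Delta(y):=\int_0^\infty\big(Eg(y,\hat r)-g(y,0)-g_2(y)r^2\big)\,\beta r^{-\beta-1}\,dr.\tag{2.3}$$

**Theorem 2.1.** *Suppose (2.1) holds and $k\to\infty$.*

*(i) If $\eta\ge1/2$ and $\gamma\ge-1/4$, then for every $\epsilon>0$*

$$\sup_y\big|P\{kT>y\}-P\{\|Z\|^2>y\}\big|=O(k^{-1+\epsilon}),\qquad\alpha_k=\bar\alpha+O(k^{-1+\epsilon}).$$

*(ii) Otherwise there exists $\epsilon>0$ such that, uniformly in $y$,*

$$P\{kT>y\}=P\{\|Z\|^2>y\}+k^{-\kappa}\Delta(y)+O(k^{-\kappa-\epsilon}),$$

*and*

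$$\alpha_k=\bar\alpha+k^{-\kappa}\Delta(Q_{1-\bar\alpha,\gamma})+O(k^{-\kappa-\epsilon}).$$

The next result shows that the rate in (ii) is exact, and that the error can have either sign.

**Theorem 2.2.** *Let $\nu<1/2$.*

*(i) $\Delta$ is bounded and continuous, and does not vanish identically on $(0,\infty)$.*

*(ii) If $\eta<1+2\gamma$, then $\Delta(y)\sim((1-\eta)y)^{-1/(1-\eta)}$ as $y\to\infty$. Hence, under (2.1), $\alpha_k>\bar\alpha$ eventually for every sufficiently small $\bar\alpha$.*

*(iii) For fixed $\eta$ and $\bar\alpha$, one has $\Delta(Q_{1-\bar\alpha,\gamma})<0$ for all $\gamma$ sufficiently close to $-1/2$. For these $\gamma$, under (2.1), $\alpha_k<\bar\alpha$ eventually.*

**Remark 2.1.** In (2.3), $r$ measures the size of the largest observation under the true parameters, and $\hat r$ its size under the fitted ones. If $\eta<1+2\gamma$, then $\hat r=r$ and the observation simply adds $\mu r^2$ to the statistic. If $\eta>1+2\gamma$, it acts only through the estimator and shifts the whole process by $-\lambda\hat r\Psi_2$. Both effects occur if $\eta=1+2\gamma$.

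**Corollary 2.1.** *Let $H$ be a generalized Pareto d.f. with index $\gamma>-1/2$ and arbitrary location and scale. Suppose $F$ has the same right endpoint as $H$ and, near it, a density $H'\cdot(1+O((1-H)^{-\rho}))$ for some $\rho<0$. Then, for every intermediate sequence $k=k_n$, Theorem 2.1 holds with the additional error $O(\sqrt k\,(k/n)^{-\rho})$.*

**Example 2.1.** For the usual weight $\eta=1$ the exponents are as follows.

| $\gamma$ | $\ge-1/4$ | $-1/3$ | $-0.375$ | $-0.45$ |
|---|---|---|---|---|
| $\kappa$ | $1$ | $1/2$ | $1/3$ | $1/9$ |

The sizes simulated by Drees, de Haan and Li (2002) all concern $\eta=1$ and $\gamma\ge-1/4$, so the slow regime does not occur there. Corollary 2.1 covers their Cauchy, Burr, extreme value and reversed Burr examples, but not the Weibull example. Theorem 2.1 also shows how much weight may be given to the far tail: $\eta$ can be lowered to $\min(1/2,1+2\gamma)$ without changing $\kappa$, and no further.

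We do not determine the exact order in Theorem 2.1(i), and we do not claim uniformity in $\gamma$ or $\eta$.

## 3 The Likelihood and the Limit Distribution

By scale invariance let $\sigma=1$. The excesses are then $(U_i^{-\gamma}-1)/\gamma$ with i.i.d. uniform $U_1,\dots,U_k$. The letters $c,C$ denote positive constants that may change from line to line.

Put $w:=k^{-1/2}b$. For $y=(u^{-\gamma}-1)/\gamma$, the equation

$$\frac{\sigma'+\gamma'y}{1+\gamma y}=\sigma'+(\gamma'-\gamma\sigma')\ell(u)=1+t\cdot w(u)$$

defines an affine change of parameter $(\gamma',\sigma')\mapsto t\in\mathbb R^2$, with $|t|\asymp\sqrt k(|\gamma'-\gamma|+|\sigma'-1|)$. The left-hand side is a ratio of hazard rates. So the survival function at $y$ under $t$, and the log-likelihood ratio $l_t=\log x_t'$, are

$$x_t(u)=\exp\Big(-\int_u^1\frac{dv}{v(1+t\cdot w(v))}\Big),\qquad l_t(u)=\int_u^1\frac{t\cdot w(v)}{1+t\cdot w(v)}\frac{dv}v-\log(1+t\cdot w(u)).\tag{3.1}$$

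If $\hat t$ corresponds to $(\hat\gamma,\hat\sigma)$, then $kT$ is the squared norm of the uniform empirical process of the $x_{\hat t}(U_i)$. With dots denoting $t$-derivatives, $\dot l_0=k^{-1/2}\psi$, and Fubini's theorem gives $k\int_0^1\ddot l_0=-I$. Define

$$d_t(u):=\sqrt k\,(x_t(u)-u),\qquad\omega_t(u):=(x_t(u)/u)^{\eta-2}x_t'(u),\qquad j(u):=k^{-1/2}u^{(\nu-1)/2},$$

$$z_u(x):=k^{-1/2}\big(1_{\{u\le x\}}-x-\Psi(x)\cdot\psi(u)\big),\qquad\xi(u):=\big(z_u,k^{-1/2}\psi(u)\big)\in\mathcal E\times\mathbb R^2 .$$

Then $\dot d_0=\Psi$, $\int_0^1\xi=0$, and $k\int_0^1\xi\otimes\xi$ is the covariance of $(Z,N)$. By the definition of $\nu$ we have $|w|+\|\xi\|\le Cj$ and $k\int_0^1j^2=1/\nu$. Moreover $\int_u^1j^m(v)\,dv/v\le Cj^m(u)$. Hence (3.1) yields, for $m\ge1$ and $|t|j(u)\le c$,

$$|\partial_t^ml_t(u)|+|\partial_t^m\omega_t(u)|\le C_mj^m(u),\qquad|\partial_t^md_t(u)|\le C_mu^{(1+\nu)/2}j^{m-1}(u).\tag{3.2}$$

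Let $\Sigma$ be the covariance operator of $Z$ and $K_s:=is(I-2is\Sigma)^{-1}$. Diagonalizing $\Sigma$ gives

$$Ee^{is\|Z+z\|^2}=\phi(s)\exp\langle z,K_sz\rangle,\qquad\phi(s):=\det(I-2is\Sigma)^{-1/2},\tag{3.3}$$

where $\|K_s\|\le|s|$ and $\operatorname{Re}\langle z,K_sz\rangle\le0$. Put $\Phi(y,z):=P\{\|Z+z\|^2>y\}$ and $\Phi_2(y,z):=\frac12\partial_h^2\Phi(y,hz)|_{h=0}$.

**Lemma 3.1.** *(i) Uniformly in $y$, $z$ and $\gamma$,*

$$|\partial_y\Phi|\le C,\qquad|\Phi_2|+|\partial_y\Phi_2|\le C\|z\|^2,\qquad|\Phi(y,z)-\Phi(y,0)-\Phi_2(y,z)|\le C\|z\|^4 .$$

*For fixed $\gamma$, the same bounds hold for $g$ and $g_2r^2$, with $r$ in place of $\|z\|$.*

*(ii) The density of $\|Z\|^2$ is a Schwartz function, $\Phi_2(y,z)>0$ for $y>0$ and $z\ne0$, and $\gamma\mapsto Q_{1-\bar\alpha,\gamma}$ is $C^\infty$.*

*(iii) If $\nu<1/2$, then $\Phi_2(y,z_u)=j^2(u)(g_2(y)+O(u^c))$ uniformly in $y$.*

*(iv) If $\nu<1/2$, the bracket in (2.3) is $O(\min(r^4,r^2))$ uniformly in $y$.*

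**Proof:** (i) $\Sigma$ differs by rank two from the covariance of $W^\circ$, which has infinite rank. So $\phi$ decreases faster than any power, uniformly in $\gamma$. The bounds follow by Fourier inversion of (3.3). For $g$, work in $\mathcal E\oplus\mathbb R$ with $z=r(-\lambda\Psi_2,\sqrt\mu)$.

(ii) We have $\Sigma=\Sigma_0-\Psi_2\otimes\Psi_2$, where $\Sigma_0$ is free of $\gamma$ and $\Psi_2\in\mathcal E$ is smooth in $\gamma$. So all derivatives of $\phi$ in $(s,\gamma)$ decrease rapidly. The density is positive on $(0,\infty)$, because $\|Z\|^2$ is a multiple of a $\chi_1^2$ variable plus an independent nonnegative variable that is arbitrarily small with positive probability. The implicit function theorem gives the smoothness of the quantile. If $(e_m)$ is an eigenbasis of $\Sigma$ with eigenvalues $\sigma_m$, then (3.3) shows that

$$\Phi_2(y,z)=\sum_m\langle z,e_m\rangle^2p_m(y),$$

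where $p_m$ is the density of the independent sum $\|Z\|^2+\sigma_m\chi_2^2$. This is positive.

(iii) With $\iota_u:=u^{(1-\nu)/2}1_{[u,1]}$, direct calculation gives

$$z_u/j(u)=\iota_u-\lambda\Psi_2+O(u^c),\qquad\|\iota_u\|^2=\mu+O(u^c).$$

Since $\Sigma_0$ is dominated by the covariance of Brownian motion,

$$\langle\iota_u,\Sigma\iota_u\rangle+\langle\iota_u,\Psi_2\rangle^2\le u^{1-\nu}\int_u^1\!\!\int_u^1(x\wedge x')(xx')^{\nu-2}dx\,dx'\le Cu^\nu .$$

Therefore

$$\langle z_u,K_sz_u\rangle/j^2(u)=\lambda^2\langle\Psi_2,K_s\Psi_2\rangle+is\mu+O((|s|+s^2)u^c),$$

and inversion proves the claim.

(iv) By (i) it suffices to show that

$$E\hat r^2=r^2+O(r^4),\qquad E\hat r^4=O(r^4),\qquad r\le1.\tag{3.4}$$

This is trivial if $\lambda=0$. Otherwise, on the symmetric event $\{|N_2|\le c/r\}$, equation (2.2) gives $\hat r\le2r$ and

$$\hat r=r-\lambda N_2r^2/(\beta-1)+O((1+N_2^2)r^3).$$

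On the complement use $\hat r\le C(1+|N_2|)$, which holds for all $r$. □

**Lemma 3.2.** *Let $(\xi_i,\zeta_i)$, $1\le i\le k$, be i.i.d. with values in a product of separable Hilbert spaces. Suppose that, for some $\tau\le1$,*

$$\|\xi_1\|\le C,\quad kE\|\xi_1\|^2\le C,\quad k\|E\xi_1\|\le C\tau,\quad kE\|\xi_1\|^4+kE\|\zeta_1\|^2\le C\tau^2,\quad E\zeta_1=0 .$$

*Let $S:=\sum\xi_i$ and let $\Gamma$ be centered Gaussian with the covariance of $S$. Let $f$ be a scalar or Hilbert space valued function whose derivatives of orders $0,\dots,6$ are bounded by $K(1+\|\cdot\|)^C$. Then*

*(i) $Ef(S)-Ef(\Gamma)=O(K\tau)$;*

*(ii) $E\langle f(S),\sum\zeta_i\rangle=O\big(KkE(\|\xi_1\|\|\zeta_1\|)\big)$.*

*If $f$ is even, both expressions are $O(K\tau^2)$.*

**Proof:** By Rosenthal's inequality, all sums occurring below have bounded moments of every order.

(i) First let $E\xi_1=0$, and replace the summands one at a time by Gaussian ones. Since $kE\|\xi_1\|^3\le C\tau$, a second order Taylor expansion gives the bound $O(K\tau)$. In particular, an odd function has expectation $O(K\tau)$ at $S$. The same holds at each hybrid sum with one summand omitted.

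If $f$ is even, expand to third order. The remainders add up to $O(K\tau^2)$. So do the third order terms, because $f'''$ is odd and $kE\|\xi_1\|^3\le C\tau$. A nonzero mean is handled by expanding in $ES=O(\tau)$; for even $f$ the linear term is $O(K\tau^2)$, because $f'$ is odd.

(ii) With $S':=S-\xi_1$, the expression equals $kE\langle f(S'+\xi_1)-f(S'),\zeta_1\rangle$, which gives the first bound. It also equals

$$kE\big\langle(Ef'(S'))\xi_1,\zeta_1\big\rangle+O\big(KkE(\|\xi_1\|^2\|\zeta_1\|)\big).$$

For even $f$ we have $Ef'(S')=O(K\tau)$, and the Cauchy–Schwarz inequality completes the proof. □

To treat both assertions of Theorem 2.1 at once, let $q\equiv0$ or $q(\cdot)=Q_{1-\bar\alpha,\cdot}$, and put

$$V:=kT-q(\hat\gamma)+q(\gamma),$$

with $V:=0$ if the test is not applicable. It suffices to expand $P\{V>y\}$ uniformly in $y$.

## 4 Samples Without an Exceptional Observation

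Fix $0<\delta\le\kappa/3$ and define

$$u_0:=k^{-1-\kappa+\delta},\qquad p:=ku_0,\qquad\tau^2:=k\int_{u_0}^1j^4\asymp\begin{cases}k^{-\kappa-\delta(1-2\nu)}&\text{if }\nu<1/2,\\k^{-1}\log k&\text{if }\nu=1/2.\end{cases}$$

Then $p+k^{-1/2}\le C\tau\le Cj(u_0)\le Ck^{-\delta/4}$. In this section the $U_i$ are i.i.d. uniform on $[u_0,1]$, and we denote their law by $P_0$.

**Proposition 4.1.** *For every $\epsilon>0$, uniformly in $y$,*

$$P_0\{V>y\}=\Phi(y,0)-k\int_0^{u_0}\Phi_2(y,z_u)\,du+O(k^\epsilon\tau^2).$$

The proof needs three lemmas. Call an event *negligible* if its probability is $O(k^{-m})$ for all $m$. Write $X\prec Y$ if $\{|X|>k^\epsilon Y\}$ is negligible for every $\epsilon>0$. A subscript $0$ on a norm or inner product restricts the integral to $[u_0,1]$.

Let $E_k(x):=k^{-1/2}\sum(1_{\{U_i\le x\}}-x)$ and $S=(Z_k,N_k):=\sum\xi(U_i)$, so that $Z_k=E_k-\Psi\cdot N_k$. Put

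$$A_k:=I+\sum\ddot l_0(U_i),\qquad B_k:=\tfrac12\sum\dddot l_0(U_i),$$

$$\mathcal R:=\tau^2+|A_k|^2+|B_k|^2+\sum j^4(U_i)+\|jZ_k\|_0^2 .$$

As $k\int_0^{u_0}(j+j^2)\le Cp$, both $ES$ and $EA_k$ are $O(p)$. Thus Lemma 3.2 applies to $S$. Furthermore $k\int_{u_0}^1j^3\le C\tau$, $\operatorname{Var}Z_k(x)\le Cx$, and

$$\|u^{1/2}j\|_0^2\le\int_{u_0}^1u^{\nu-1}j^2(u)\,du=\tau^2.\tag{4.1}$$

It follows that $E\mathcal R=O(\tau^2)$. Rosenthal's inequality gives

$$\|S\|\prec1,\qquad\sum j^2(U_i)\prec1,\qquad A_k\prec j(u_0),\qquad\mathcal R\prec1.\tag{4.2}$$

Let $q_1\in\mathbb R^2$ be defined by $q(\gamma')=q(\gamma)+k^{-1/2}q_1\cdot t+O(|t|^2/k)$.

**Lemma 4.1.** *Define*

$$D:=\Psi\cdot\big(A_kN_k+B_k[N_k,N_k]\big)+\tfrac12\ddot d_0[N_k,N_k],$$

$$R:=-2\langle Z_k,D\rangle_0+\langle Z_k,(\dot\omega_0\cdot N_k)Z_k\rangle_0-k^{-1/2}q_1\cdot N_k .$$

*Then $R^2\prec\mathcal R$ and $V-\|Z_k\|^2-R\prec\mathcal R$.*

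**Proof:** By (3.2) and (4.2), outside a negligible event the Hessian of the log-likelihood is $-I+o(1)$ on the ball $|t|\le k^{\delta/8}$. Its gradient at $0$ is $N_k\prec1$. So the ball contains exactly one stationary point, and this point is $\prec1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the $t$-coordinate of Pickands' estimator is also $\prec1$. Hence the stationary point in the ball is $\hat t$.

The likelihood equation reads

$$\hat t=N_k+A_k\hat t+B_k[\hat t,\hat t]+O\Big(|\hat t|^3\sum j^4(U_i)\Big).$$

Therefore

$$\hat t-N_k\prec\mathcal R^{1/2},\qquad\hat t-N_k-A_kN_k-B_k[N_k,N_k]\prec\mathcal R.\tag{4.3}$$

The substitution $x=x_{\hat t}(u)$ gives

$$kT=\frac{k\,x_{\hat t}(u_0)^{1+\eta}}{1+\eta}+\langle\hat E,\omega_{\hat t}\hat E\rangle_0,\qquad\hat E:=E_k-d_{\hat t}.\tag{4.4}$$

Both the first term and $\|Z_k\|^2-\|Z_k\|_0^2$ are $\prec ku_0^{1+\eta}+u_0^{\nu+\eta}\le2p^2\le C\tau^2$. By (3.2) and (4.3), uniformly on $[u_0,1]$,

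$$D\prec u^{1/2}(\mathcal R^{1/2}+j),\qquad\hat E-Z_k+D\prec u^{1/2}(\mathcal R+j^2),\qquad\omega_{\hat t}-1-\dot\omega_0\cdot N_k\prec j\mathcal R^{1/2}+j^2 .$$

With (4.1), these bounds show that $\|D\|_0$, $\|\hat E-Z_k\|_0$ and $\|j\hat E\|_0$ are $\prec\mathcal R^{1/2}$. Also

$$\langle|Z_k|,u^{1/2}j^2\rangle_0\le\tau\|jZ_k\|_0\le\mathcal R.$$

By the Cauchy–Schwarz inequality it follows that

$$\|\hat E\|_0^2-\|Z_k\|_0^2+2\langle Z_k,D\rangle_0\prec\mathcal R,\qquad\langle\hat E,(\omega_{\hat t}-1)\hat E\rangle_0-\langle Z_k,(\dot\omega_0\cdot N_k)Z_k\rangle_0\prec\mathcal R .$$

Finally, $q(\hat\gamma)-q(\gamma)-k^{-1/2}q_1\cdot N_k\prec\mathcal R$ by (4.3). The same bounds give $R^2\prec\mathcal R$. □

In particular $V\prec1$. So for the rest of this section we may truncate $V$ at $\pm k$.

**Lemma 4.2.** *For every $\epsilon>0$, uniformly in $s$,*

$$Ee^{isV}=\phi(s)\Big(1-k\int_0^{u_0}\langle z_u,K_sz_u\rangle\,du\Big)+O\big(k^\epsilon\tau^2(1+|s|)^7\big).$$

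**Proof:** The covariance of $S$ is that of $(Z,N)$ minus $k\int_0^{u_0}\xi\otimes\xi$, up to an operator of trace norm $O(1/k)$. The subtracted operator has trace $O(p)$. Interpolate linearly between the two covariances and expand to first order. For $f$ and $\Gamma$ as in Lemma 3.2 this gives

$$Ef(\Gamma)=Ef(Z,N)-\frac k2\int_0^{u_0}Ef''(Z,N)[\xi(u),\xi(u)]\,du+O(K\tau^2).\tag{4.5}$$

Together with Lemma 3.2(i), this implies

$$Ef(S)=Ef(Z,N)+O(K\tau).\tag{4.6}$$

By Lemma 4.1,

$$Ee^{isV}=Ee^{is\|Z_k\|^2}+isE\big(e^{is\|Z_k\|^2}R\big)+O\big(k^\epsilon\tau^2(1+|s|)^2\big).$$

The function $e^{is\|z\|^2}$ is even, and we may take $K=C(1+|s|)^6$. So Lemma 3.2, (4.5) and (3.3) show that the first term has the asserted expansion.

The variable $e^{is\|Z_k\|^2}R$ is a sum of five terms $\langle f(S),\Upsilon\rangle$, where $\Upsilon$ equals, in turn,

$$A_k,\qquad\dot\omega_0Z_k1_{[u_0,1]},\qquad B_k,\qquad\ddot d_01_{[u_0,1]},\qquad k^{-1/2}q_1 .$$

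In each case $E\|\Upsilon\|^2=O(\tau^2)$. The function $f$ is odd in its first argument in the first four cases, and odd in its second argument in the last case. Thus $Ef(Z,N)=0$, and (4.6) gives $\langle Ef(S),E\Upsilon\rangle=O(K\tau^2)$.

It remains to treat $\Upsilon-E\Upsilon=\sum\zeta_i$, which vanishes in the last two cases. In the first two, $f$ is even as a function of $S$. In the third, Hölder's inequality gives $kE(\|\xi_1\|\|\zeta_1\|)\le CkEj^4(U_1)\le C\tau^2$. So Lemma 3.2(ii) yields $O(K\tau^2)$ in all three cases. □

**Lemma 4.3.** *For every $d\in\mathbb N$, one has $|Ee^{isV}|\le C_d(|s|^{-d/2}+k^{-d})$.*

**Proof:** Choose $f_1,\dots,f_d\in C_c^\infty(1/2,1)$, orthonormal in $\mathcal E$, with $\int f_m\psi'=0$. For $h\in\mathbb R^d$ with $|h|\le1$ and large $k$, the map $\pi_h(u):=u+k^{-1/2}h\cdot f(u)$ is a diffeomorphism of $[u_0,1]$. Let $V(h)$ be the statistic computed from the $\pi_h(U_i)$, and let $J(h):=\prod\pi_h'(U_i)$. For a smooth probability density $\chi$ supported in the open unit ball, a change of variables gives

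$$Ee^{isV}=E\int e^{isV(h)}J(h)\chi(h)\,dh .\tag{4.7}$$

Every $C^m$-norm of $J$ is at most $C\exp(C|k^{-1/2}\sum f'(U_i)|)$. This has bounded moments by Hoeffding's inequality.

Consider the score $\sum\dot l_t(\pi_h(U_i))$. Its $h$-derivative is

$$k^{-1}\sum\psi'(U_i)f(U_i)^T+O((1+|t|)k^{-1/2}),$$

and the first term is $\prec k^{-1/2}$ by the choice of $f$. All its higher derivatives that involve $h$ are $O(k^{-1/2})$. Hence the first paragraph of the proof of Lemma 4.1 applies to all $h$ simultaneously. By the implicit function theorem, every derivative of positive order of the estimator $\hat t(h)$ is $\prec k^{-1/2}$.

Substituting $x=x_t(\pi_h(u))$, we obtain (4.4) with the original $E_k$, but with $d_t$ replaced by $d_t+h\cdot f+r_1$ and $\omega_t$ by $\omega_t+r_2$. Here $r_1$ and $r_2$ vanish off $[1/2,1]$, and they and their $(t,h)$-derivatives are $O((1+|t|)k^{-1/2})$. By (3.2), all $(t,h)$-derivatives of the resulting expression are $\prec1$ at $t=\hat t(h)$. Consequently

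$$V(h)=V(0)-2\langle\hat E,h\cdot f\rangle_0+|h|^2+r_3(h),$$

where every $C^m$-norm of $r_3$ is $\prec k^{-1/2}$.

Now take the squared modulus of the inner integral in (4.7), using the variables $h$ and $h+h'$. Outside a negligible event, the phase $V(h+h')-V(h)$ has an $h$-derivative of at least $|h'|$ in the direction of $h'$, and its $h$-derivatives up to order $d+2$ are $O(|h'|)$. Integrating by parts $d+1$ times in that direction bounds the squared modulus by

$$C\|J\|_{C^{d+1}}^2\int(1+|s||h'|)^{-d-1}dh'\le C\|J\|_{C^{d+1}}^2|s|^{-d}.$$

Taking square roots and expectations completes the proof. □

**Proof of Proposition 4.1:** The proposed approximation has bounded variation and a bounded derivative, by Lemma 3.1 and its proof. Esseen's smoothing inequality (Feller (1971), Section XVI.3) therefore bounds the error by

$$C\int_{-k}^k\frac{|e(s)|}{|s|}\,ds+\frac Ck,$$

where $e(s)$ is the difference of the two transforms in Lemma 4.2. For $|s|\le k^{-3}$ use $|e(s)|\le Ck|s|$. For $k^{-3}<|s|\le k^\epsilon$ use Lemma 4.2. For $|s|>k^\epsilon$ use Lemma 4.3 with large $d$, and the decay of $\phi$. The total is $O(k^{9\epsilon}\tau^2)$, and $\epsilon$ is arbitrary. □

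## 5 Samples With an Exceptional Observation and Proofs of the Main Results

Let $P_u$ be the law under which $U_1=u$ and $U_2,\dots,U_k$ are i.i.d. uniform on $[u_0,1]$.

**Proposition 5.1.** *Let $\nu<1/2$. There is a constant $c_0>0$, depending only on $\gamma$ and $\eta$, such that for all sufficiently small $\delta$*

$$P_u\{V>y\}=Eg\big(y,\hat r(j(u),N_2)\big)+O(k^{-c_0}),$$

*uniformly in $y$ and in $u\in[k^{-2\delta}u_0,u_0]$.*

**Proof:** Put $u_1:=k^{-1-2\kappa/3}$. At a cost of $O(k^{-2\kappa/3})$ in total variation, we may take $U_2,\dots,U_k$ uniform on $[u_1,1]$. Form $E_k$ and $S=(Z_k,N_k)$ from these $k-1$ variables. Then (4.2) and (4.6) hold with $u_1$ in place of $u_0$ and the corresponding $\tau=\tau_1$; omitting one summand does not affect their proofs. Both $j(u_1)$ and $\tau_1$ are $O(k^{-c})$, with $c$ free of $\delta$.

Write $X\approx Y$ if $X-Y=O(k^{-c+C\delta})$ outside a negligible event, where $c$ and $C$ do not depend on $\delta$. Note that $k^{-\delta/2}\le j(u)\le k^{\delta/2}$. On the ball $|t|\le k^\delta$, (3.2) and (4.2) give

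$$\sum_{i\ge2}\dot l_t(U_i)\approx N_k-t,\qquad\sum_{i\ge2}l_t(U_i)\approx N_k\cdot t-|t|^2/2.\tag{5.1}$$

Let $\hat r:=\hat r(j(u),N_{k,2})$. We claim that, outside a negligible event, the ball contains a stationary point of the likelihood, and that every such point satisfies

$$t\approx N_k+(0,\lambda\hat r),\qquad j(x_t(u))\approx\hat r.\tag{5.2}$$

*Case (i): $\nu<1+2\gamma$.* Here $\lambda=0$ and $\hat r=j(u)$. Since $|w(v)|\le Cv^cj(v)$, formula (3.1) gives $l_t(u)\approx0$, $\dot l_t(u)\approx0$ and $x_t(u)/u\approx1$. The claim follows from (5.1).

*Case (ii): $\nu=1+2\gamma$.* Here $\beta=-1/\gamma$, $j(v)=k^{-1/2}v^\gamma$ and

$$1+t\cdot w(v)=a+\frac{\lambda t_2}{\beta-1}\,j(v),\qquad a:=1+k^{-1/2}(t_1-\beta\sqrt\nu\,t_2).$$

The likelihood is positive exactly where $\Pi:=1+t\cdot w(u)>0$. There, integration in (3.1) yields

$$x_t(u)=u^{1/a}\Big(\frac\Pi{1+t\cdot w(1)}\Big)^{\beta/a},\tag{5.3}$$

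$$l_t(u)=\Big(\frac\beta a-1\Big)\log\Pi+\Big(\frac1a-1\Big)\log u-\frac\beta a\log(1+t\cdot w(1)).$$

The total log-likelihood ratio vanishes at $t=0$ and tends to $-\infty$ as $\Pi\downarrow0$. By (5.1) it is negative for $|t|=k^\delta$. So it has an interior maximum.

Put $\varrho:=j(u)/\Pi$. Since $\Pi(1+|\log\Pi|)\le k^{C\delta}$, differentiation gives

$$\dot l_t(u)=\varrho\,\big((0,\lambda)+O(k^{-1/2+C\delta})\big).$$

At a stationary point, (5.1) therefore forces $\varrho\le Ck^\delta$ and $t\approx N_k+(0,\lambda\varrho)$. Hence

$$\frac1\varrho=\frac a{j(u)}+\frac{\lambda t_2}{\beta-1}\approx\frac1{j(u)}+\frac\lambda{\beta-1}(N_{k,2}+\lambda\varrho).$$

The function $\varrho\mapsto\lambda^2\varrho/(\beta-1)-1/\varrho$ has a slope bounded away from $0$. So comparison with (2.2) gives $\varrho\approx\hat r$. Moreover $k^{-C\delta}\le\Pi\le k^{C\delta}$, and so (5.3) gives $j(x_t(u))\approx\varrho$. This proves the claim.

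As $\lambda\hat r\le C(1+|N_k|)\prec1$, the stationary point closest to Pickands' estimator lies in the ball. Thus (5.2) holds for $\hat t$.

Split the integral defining $kT$ at $x_{\hat t}(u_1)$. The upper part is

$$\int_{u_1}^1\big(E_k(v)+k^{-1/2}(1-v)-d_{\hat t}(v)\big)^2\omega_{\hat t}(v)\,v^{\eta-2}\,dv .$$

On $[u_1,1]$ we have $\omega_{\hat t}\approx1$ uniformly, and both $k^{-1/2}$ and $d_{\hat t}-\Psi\cdot\hat t$ have norm $\approx0$ there. The norm of $E_k-\Psi\cdot\hat t$ on $(0,u_1)$ is also $\approx0$. Hence the upper part is $\approx\|Z_k-\lambda\hat r\Psi_2\|^2$.

Because $ku_1^{1+\eta}\approx0$, the lower part is

$$\approx k^{-1}\int_{x_{\hat t}(u)}^{x_{\hat t}(u_1)}x^{\eta-2}\,dx\approx\mu\,j^2(x_{\hat t}(u))\approx\mu\hat r^2 .$$

Finally $q(\hat\gamma)\approx q(\gamma)$, and we obtain

$$V\approx\|Z_k-\lambda\hat r\Psi_2\|^2+\mu\hat r^2=:\Lambda(S).$$

The derivatives of $\Lambda$ of positive order are polynomially bounded, uniformly in $u$. Indeed, $\hat r$ is constant if $\lambda=0$. Otherwise it is the positive root of the quadratic equation (2.2), which has bounded derivatives in $N_2$. By Lemma 3.1(i) and the independence of $Z$ and $N$, the variable $\Lambda(Z,N)$ has a bounded density. Now apply (4.6) to upper and lower smooth approximations of $1_{\{\Lambda>y\}}$ at scale $\tau_1^{1/7}$. This shows that $\Lambda(S)$ and $\Lambda(Z,N)$ are within $O(\tau_1^{1/7})$ in Kolmogorov distance, and the assertion follows. □

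**Proof of Theorem 2.1:** (i) Here $\nu=1/2$ and $p=k^{-1+\delta}$. With probability at least $1-p$ all $U_i$ exceed $u_0$. Proposition 4.1 and Lemma 3.1(i) therefore give $P\{V>y\}=\Phi(y,0)+O(k^{-1+\delta})$, and $\delta$ is arbitrary.

(ii) Two or more of the $U_i$ fall below $u_0$ with probability $O(p^2)$. Also $P_0\{V>y\}=g(y,0)+O(p)$. Conditioning on the observations below $u_0$ thus gives

$$P\{V>y\}=P_0\{V>y\}+k\int_0^{u_0}\big(P_u\{V>y\}-g(y,0)\big)\,du+O(p^2).$$

Insert Propositions 4.1 and 5.1 and Lemma 3.1(iii). The range $u<k^{-2\delta}u_0$, which Proposition 5.1 does not cover, causes an error of at most $k^{-\kappa-\delta}$. For every $\epsilon'>0$ we obtain

$$P\{V>y\}=g(y,0)+k\int_0^{u_0}\Big(Eg\big(y,\hat r(j(u),N_2)\big)-g(y,0)-g_2(y)j^2(u)\Big)du+O\big(k^{\epsilon'}\tau^2+pk^{-c}+k^{-\kappa-\delta}\big),$$

with $c$ free of $\delta$. Choose first $\delta$ and then $\epsilon'$ small. The error is then $O(k^{-\kappa-\epsilon})$ for some $\epsilon>0$.

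With $r=j(u)$ one has $ku=k^{-\kappa}r^{-\beta}$. So the integral term is $k^{-\kappa}$ times the integral in (2.3), restricted to $r>j(u_0)$. By Lemma 3.1(iv), the omitted part of (2.3) is $O(j(u_0)^{4-\beta})$, a negative power of $k$. □

**Proof of Theorem 2.2:** (i) Boundedness and continuity follow from Lemma 3.1(iv). For $s>0$ let

$$\theta(s):=s\big(\lambda^2\langle\Psi_2,(I+2s\Sigma)^{-1}\Psi_2\rangle+\mu\big).$$

This function is positive and continuous, and it tends to $0$ as $s\to0$. The Laplace analog of (3.3) gives

$$s\int_0^\infty e^{-sy}\Delta(y)\,dy=-Ee^{-s\|Z\|^2}\,M(\theta(s)),$$

where

$$M(\theta):=\int_0^\infty\big(Ee^{-\theta\hat r^2}-1+\theta r^2\big)\beta r^{-\beta-1}dr .$$

As $M$ is strictly convex, it cannot vanish on an interval. Hence $\Delta\not\equiv0$ on $(0,\infty)$.

(ii) Here $\lambda=0$. Let $G(y):=P\{\|Z\|^2>y\}$ and substitute $v=\mu r^2$. Then

$$\Delta(y)=\mu^{\beta/2}\int_0^\infty\big(G(y-v)-G(y)+vG'(y)\big)\,\frac\beta2\,v^{-\beta/2-1}\,dv .$$

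By Lemma 3.1(ii), the range $v\le y/2$ contributes $O(y^{-m})$ for every $m$. So do the terms $G(y)$ and $vG'(y)$ on the remaining range. After the substitution $v=yv'$, dominated convergence shows that the rest is asymptotic to $(y/\mu)^{-\beta/2}$.

(iii) As $\gamma\downarrow-1/2$, eventually $\nu=1+2\gamma$ and $\mu=0$, while $\beta\downarrow2$. The function $\Psi_*:=\Psi_2/\sqrt\nu$ converges in $\mathcal E$ to a nonzero limit. So $\Sigma\to\Sigma_0$ in trace norm, and $Q_{1-\bar\alpha,\gamma}$ has a finite positive limit. (Thus the critical values remain bounded, contrary to a comment in Section 6 of Drees, de Haan and Li (2002).) By Fourier inversion, $\Phi_2(Q_{1-\bar\alpha,\gamma},\Psi_*)$ converges as well. Its limit is positive, by the argument of Lemma 3.1(ii) applied to $\Sigma_0$.

Put $v:=\lambda r$ and $\hat v:=\lambda\hat r$. Then

$$1/\hat v=1/v+(N_2+\hat v)/(\beta-1).$$

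So (3.4) holds for $(v,\hat v)$, and $\hat v\le C(1+|N_2|)$, both uniformly for $2<\beta\le3$. Lemma 3.1(i) now gives

$$\lambda^{-\beta}\Delta(y)=\nu\,\Phi_2(y,\Psi_*)\int_0^\infty(E\hat v^2-v^2)\,\beta v^{-\beta-1}\,dv+O(\nu^2).$$

The integral equals $-\int_1^\infty\beta v^{1-\beta}dv+O(1)=-1/\nu+O(1)$. Hence $\lambda^{-\beta}\Delta(y)=-\Phi_2(y,\Psi_*)+O(\nu)$, which is eventually negative at $y=Q_{1-\bar\alpha,\gamma}$. □

**Proof of Corollary 2.1:** Condition on $X_{n-k,n}=x$, with $x$ near the right endpoint. The excesses are then an ordered i.i.d. sample from the density $F'(x+\cdot)/(1-F(x))$. Its ratio to the generalized Pareto density $H'(x+\cdot)/(1-H(x))$ is uniformly $1+O((1-F(x))^{-\rho})$. By subadditivity of the squared Hellinger distance, the $k$-fold products are within $O(\sqrt k(1-F(x))^{-\rho})$ in total variation.

The $(k+1)$th smallest of $n$ uniform variables has a moment of order $-\rho$ that is $O((k/n)^{-\rho})$. This bounds the expectation of the above distance by $O(\sqrt k(k/n)^{-\rho})$. By Markov's inequality, it also bounds the probability that $x$ is not near the endpoint. As the test is scale invariant, the assertion follows. □
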